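# Regret of Absolute Thompson Sampling via a Single Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute Thompson Sampling (ATS) is a randomized algorithm for stochastic linear bandits. Kitamura, Liu and Szepesvári (2026) proved that, with high probability, its regret is $O(\sqrt{d^3K}\ln(K/\delta))$ at every horizon $K$. Their proof passes from conditional expectations to realized values with two martingale concentration lemmas and then applies the elliptical potential lemma. We give a shorter proof that needs none of these three lemmas. It follows one product, whose numerator records the regret and whose denominator is the normalized determinant of the Gram matrix. Completing a square bounds the conditional mean of each factor, and Markov's inequality gives the theorem. The only other input is the usual confidence bound for ridge regression. The proof works for every regularization parameter and also covers ordinary Thompson Sampling.

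## 1 Introduction

In a stochastic linear bandit, the arms are vectors in $\mathbb R^d$, and the mean reward is an unknown linear function of the arm. Most regret analyses have two parts. The first bounds the regret of one round by the uncertainty of the arm played. The second shows that these uncertainties cannot stay large for long.

For the Upper Confidence Bound (UCB) algorithm, both parts hold along each trajectory in the confidence event, so they combine immediately (Abbasi-Yadkori et al., 2011). For randomized algorithms such as Thompson Sampling (TS), the first part holds only on average over the perturbation, while the second concerns the arms actually played. Joining the two takes additional work.

Kitamura et al. (2026) introduced **Absolute Thompson Sampling (ATS)**, for which the first part is easy, and proved a regret bound of $O(\sqrt{d^3K}\ln(K/\delta))$. Most of their proof is spent joining the two parts. They split the regret into three sums, one of which is nonpositive. The second is handled by a version of Azuma–Hoeffding restricted to a good event, and the third by a multiplicative martingale inequality. The elliptical potential lemma is then applied to both.

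In Section 4 we replace these steps by one calculation. Let $\Delta_k$ be the regret in round $k$ and $u_k$ the uncertainty of the arm played. For $s>0$, consider

$$
\prod_{k=1}^K\frac{1+s\Delta_k}{1+u_k^2}.
$$

In conditional expectation, the denominator of each factor cancels the term of first order in $s$. The denominators also telescope to a determinant, which has a deterministic bound. **Markov's inequality applied to this product proves the theorem.** Section 5 notes that the argument does not need the absolute value, so it applies to TS as well.

## 2 Related Work

The algorithm and the theorem are due to Kitamura et al. (2026), and theirs is the only earlier proof for ATS that we know. We keep their idea of averaging over the perturbation, so that only its second moment has to be bounded.

Agrawal and Goyal (2013) and Abeille and Lazaric (2017) proved $\widetilde O(d^{3/2}\sqrt K)$ regret for linear TS. The idea of comparing the uncertainty of the optimal arm with that of the played arm goes back to the saturated-arm argument of Agrawal and Goyal. Our Lemma 2 reads this comparison off the inequality $\Delta_k\ge0$. Both papers finish with martingale concentration and the elliptical potential lemma, as do the later analyses of Janz et al. (2023), Abeille et al. (2025) and Perneczky et al. (2026). Gopalan (2026) also compares directly with the optimal arm, and obtains $O(d\sqrt K)$ expected regret for different algorithms.

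Charging expected regret to information gain is the information-ratio method of Russo and Van Roy (2016). The closest precedent for our summation step is Theorem 1 of Kirschner and Krause (2018), which turns a bound on this ratio into a high-probability regret bound. Its proof uses Freedman's inequality with peeling, together with a second martingale inequality. Our product proves the case needed here directly. Its ingredients are familiar: subtracting information from regret appears in Foster et al. (2021) and Zhang (2022), and factors of the form $1+sx$ are standard in betting proofs of concentration (Waudby-Smith and Ramdas, 2024).

## 3 Preliminary

We write $\|x\|_A=\sqrt{x^\top Ax}$ for a positive definite matrix $A$, and $x_+=\max(x,0)$ for a real number $x$. As in Kitamura et al. (2026), $O(\cdot)$ hides factors that depend only on the parameters $B$, $R$ and $\lambda$ below.

### 3.1 Stochastic Linear Bandits

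Fix $B,R,\lambda>0$ and $\delta\in(0,1)$. The arm set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$, and the unknown parameter satisfies $\|\theta^\star\|_2\le B$. In round $k$ the learner draws $\xi_k\sim\mathcal N(0,I)$ independently of the past, plays $\phi_k\in\mathcal A$, and observes $r_k=\phi_k^\top\theta^\star+\varepsilon_k$.

Let $\mathcal F_k=\sigma(\xi_1,\varepsilon_1,\dots,\xi_k,\varepsilon_k)$ and $\mathbb E_k[\cdot]=\mathbb E[\cdot\mid\mathcal F_{k-1}]$. The arm $\phi_k$ is determined by $\mathcal F_{k-1}$ and $\xi_k$. The noise is $R$-sub-Gaussian: $\mathbb E[e^{t\varepsilon_k}\mid\mathcal F_{k-1},\xi_k]\le e^{t^2R^2/2}$ for all $t\in\mathbb R$.

For an optimal arm $\phi^\star\in\arg\max_{\phi\in\mathcal A}\phi^\top\theta^\star$, set

$$
\Delta_k=(\phi^\star-\phi_k)^\top\theta^\star\in[0,2B],\qquad \operatorname{Regret}(K)=\sum_{k=1}^K\Delta_k .
$$

The Gram matrix, the ridge estimator and the exploration scale are

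$$
\Lambda_k=\lambda I+\sum_{i<k}\phi_i\phi_i^\top,\qquad
\hat\theta_k=\Lambda_k^{-1}\sum_{i<k}r_i\phi_i,\qquad
\beta_k=\sqrt\lambda B+R\sqrt{d\ln\frac{1+k/\lambda}{\delta}} .
$$

Finally, put $u_k=\|\phi_k\|_{\Lambda_k^{-1}}$ and $\rho=1+1/\lambda$, so that $1+u_k^2\le\rho$.

### 3.2 Basic Tools

**Determinant identity.** The rank-one update formula gives $\det\Lambda_{k+1}=(1+u_k^2)\det\Lambda_k$. Since no eigenvalue of $\Lambda_{K+1}$ exceeds $\lambda+K$,

$$
\prod_{k=1}^K(1+u_k^2)=\det(\Lambda_{K+1}/\lambda)\le(1+K/\lambda)^d. \tag{1}
$$

**Confidence bound.** The next result holds however the arms are chosen. Appendix A recalls its short proof.

**Lemma 1** (Abbasi-Yadkori et al., 2011, Theorem 2). *Let $\eta\in(0,1)$. With probability at least $1-\eta$, for all $k\ge1$,*

$$
\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le\sqrt\lambda B+R\sqrt{2\ln(1/\eta)+\ln\det(\Lambda_k/\lambda)} .
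$$

Take $\eta=\delta/\rho$. By (1) and $\rho\le1+k/\lambda$, the expression under the last square root is at most $3d\ln\frac{1+k/\lambda}{\delta}$. Hence

$$
\mathcal E_k=\big\{\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le2\beta_k\big\}\in\mathcal F_{k-1}
\quad\text{and}\quad \mathcal E=\bigcap_{k\ge1}\mathcal E_k
\quad\text{satisfy}\quad \mathbb P(\mathcal E^c)\le\delta/\rho. \tag{2}
$$

## 4 Absolute Thompson Sampling

With $c=\sqrt{\pi/2}$ and any measurable tie-breaking rule, ATS plays

$$
\text{(ATS)}\qquad \phi_k\in\arg\max_{\phi\in\mathcal A}\ \phi^\top\hat\theta_k+c\beta_k\big|\phi^\top\Lambda_k^{-1/2}\xi_k\big|. \tag{3}
$$

### 4.1 A One-Round Property of ATS

We use (3) only through the fact that $\phi_k$ scores at least as high as $\phi^\star$. Let $g_k=2+c\|\xi_k\|_2$. For $Z\sim\mathcal N(0,1)$, define the absolute constants $\mu=\mathbb E[(c|Z|-2)_+]>0$ and $\kappa=1+2/\mu$.

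**Lemma 2.** *On $\mathcal E_k$, we have $\mathbb E_k[\Delta_k]\le\kappa\beta_k\,\mathbb E_k[g_ku_k]$.*

*Proof.* Let $w_k=\|\phi^\star\|_{\Lambda_k^{-1}}$, which is $\mathcal F_{k-1}$-measurable. Write $(\phi^\star)^\top\Lambda_k^{-1/2}\xi_k=w_kZ_k$, where $Z_k$ is standard normal given $\mathcal F_{k-1}$. (If $\phi^\star=0$, let $Z_k$ be the first coordinate of $\xi_k$.) Then

$$
0\le\Delta_k
\overset{(a)}{\le}(\phi^\star-\phi_k)^\top\hat\theta_k+2\beta_k(w_k+u_k)
\overset{(b)}{\le}\beta_k\big[g_ku_k-(c|Z_k|-2)w_k\big], \tag{4}
$$

where (a) uses $\mathcal E_k$ and Cauchy–Schwarz, and (b) uses (3) and $|\phi_k^\top\Lambda_k^{-1/2}\xi_k|\le u_k\|\xi_k\|_2$.

Averaging (4) gives $\mathbb E_k[\Delta_k]\le\beta_k(\mathbb E_k[g_ku_k]+2w_k)$. The bracket in (4) is nonnegative, so $(c|Z_k|-2)_+w_k\le g_ku_k$. Averaging this gives $\mu w_k\le\mathbb E_k[g_ku_k]$, and the claim follows. $\square$

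### 4.2 Regret Analysis

Let

$$
\delta_K=\frac{\delta}{2(1+\lambda)K^2},\qquad \ell_K=d\ln(1+K/\lambda)+\ln(1/\delta_K),\qquad C=(2+c)\kappa .
$$

**Theorem 1.** *For every $d\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, ATS satisfies*

$$
\operatorname{Regret}(K)\le C\beta_K\sqrt{\rho\,dK\ell_K}+4B\ell_K\qquad\text{for all }K\ge1. \tag{5}
$$

*In particular, $\operatorname{Regret}(K)=O\big(\sqrt{d^3K}\ln(K/\delta)\big)$.*

In the $O(\cdot)$ form, the logarithm is read as at least $\ln2$. This matters only when $K=1$ and $\delta>1/2$.

*Proof.* Fix $K$, and define

$$
v=\frac{\rho\,C^2d\beta_K^2}{4},\qquad s=\sqrt{\frac{\ell_K}{Kv}},\qquad
X_k=\mathbf 1_{\mathcal E_k}\,\frac{1+s\Delta_k}{1+u_k^2}\quad(k\le K).
$$

The numbers $v$ and $s$ are deterministic, and $X_k$ is nonnegative and $\mathcal F_k$-measurable. We bound the conditional mean of one factor (**Step 1**) and then apply Markov's inequality to the product (**Step 2**).

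**Step 1. Bounding one factor.** Off $\mathcal E_k$ we have $X_k=0$. On $\mathcal E_k$,

$$
\mathbb E_k[X_k]
\overset{(a)}{\le}1+\mathbb E_k\Big[s\Delta_k-\frac{u_k^2}{\rho}\Big]
\overset{(b)}{\le}1+\mathbb E_k\Big[s\kappa\beta_Kg_ku_k-\frac{u_k^2}{\rho}\Big]
\overset{(c)}{\le}1+\frac{\rho(s\kappa\beta_K)^2}{4}\,\mathbb E[g_k^2]
\overset{(d)}{\le}1+vs^2 .
$$

Here (a) uses $\Delta_k\ge0$ and $1\le1+u_k^2\le\rho$, and (b) uses Lemma 2 and $\beta_k\le\beta_K$. Inequality (c) is $xu-u^2/\rho\le\rho x^2/4$, and (d) uses $\mathbb E[g_k^2]\le(2+c\sqrt d)^2\le(2+c)^2d$.

**Step 2. Applying Markov's inequality.** By the tower rule, $\mathbb E[X_1\cdots X_K]\le e^{Kvs^2}=e^{\ell_K}$. Thus $X_1\cdots X_K\le e^{\ell_K}/\delta_K$ with probability at least $1-\delta_K$. When this event and $\mathcal E$ both hold,

$$
\frac{s}{1+2Bs}\operatorname{Regret}(K)
\overset{(a)}{\le}\sum_{k=1}^K\ln(1+s\Delta_k)
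=\ln\prod_{k=1}^KX_k+\ln\prod_{k=1}^K(1+u_k^2)
\overset{(b)}{\le}2\ell_K,
$$

where (a) uses $\ln(1+x)\ge x/(1+x)$ and $0\le\Delta_k\le2B$, and (b) uses (1). Hence $\operatorname{Regret}(K)\le2\ell_K/s+4B\ell_K$, which is the bound in (5).

By (2), the probability that this fails for some $K$ is at most

$$
\frac\delta\rho+\sum_{K\ge1}\delta_K\le\frac{\lambda\delta}{1+\lambda}+\frac{\delta}{1+\lambda}=\delta .
$$

The last claim follows from $\beta_K^2=O(d\ln(K/\delta))$ and $\ell_K=O(d\ln(K/\delta))$. $\square$

**Remark 1 (Comparison of the proofs).** Both proofs start from the confidence bound of Abbasi-Yadkori et al. (2011). The remaining ingredients differ as follows.

| Task | Kitamura et al. (2026) | This proof |
|---|---|---|
| One round | Comparison through the UCB arm, then a three-term decomposition | Comparison with $\phi^\star$ in (4) |
| Concentration | A bound on the norm of $\hat\theta_k$, Azuma–Hoeffding on a good event, and Lemma D.4 of Rosenberg et al. (2020) | Markov's inequality |
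| Summation | Cauchy–Schwarz over rounds and the elliptical potential lemma | The identity (1), from which that lemma is usually derived |

Their argument takes $\lambda\ge1$ and has failure probability $3\delta$ when $\beta_k$ is tuned with $\delta$. Theorem 1 allows every $\lambda>0$ and has failure probability $\delta$ for the same algorithm.

**Remark 2 (The constant).** The constant $C\approx114$ is large because (2) doubles the confidence radius. Doubling lets one argument cover $d=1$ and reach failure probability $\delta$.

If $d\ge2$ and failure probability $2\delta$ is acceptable, the proof becomes shorter still. Lemma 1 with $\eta=\delta$ then gives the radius $\beta_k$, so we may replace $2$ by $1$ in $\mathcal E_k$, $g_k$ and (4). The term $(c|Z_k|-1)w_k$ has conditional mean zero, which is the observation behind the design of ATS. Lemma 2 now holds with $\kappa=1$ simply by averaging (4), and no lower bound on a Gaussian tail is needed. Steps 1 and 2 give (5) with $C=1+\sqrt{\pi/2}<2.3$.

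## 5 Signed and Rescaled Perturbations

The proof of Theorem 1 did not use the value of $c$, and it used little about the absolute value. Let $c>0$ be arbitrary, let $h(x)=|x|$ or $h(x)=x$, and consider

$$
\phi_k\in\arg\max_{\phi\in\mathcal A}\ \phi^\top\hat\theta_k+c\beta_k\,h\big(\phi^\top\Lambda_k^{-1/2}\xi_k\big). \tag{6}
$$

**Proposition 1.** *Theorem 1 holds for the rule (6), with $C=(2+c)(1+2/\mu)$ and $\mu=\mathbb E[(c\,h(Z)-2)_+]>0$.*

*Proof.* We have $h(w_kZ_k)=w_kh(Z_k)$ and $h(x)\le|x|$, so (4) holds with $h(Z_k)$ in place of $|Z_k|$. Since $\mathbb E[h(Z)]\ge0$, both averaging steps in Lemma 2 remain valid. Steps 1 and 2 depend on the selection rule only through that lemma. $\square$

Taking $c=1$ and $h(x)=x$ recovers the known rate for TS. Taking $c=1$ and $h(x)=|x|$ covers ATS without the factor $\sqrt{\pi/2}$, a variant that Kitamura et al. (2026) study experimentally.

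## 6 Conclusion

Given the ridge confidence bound, the regret guarantee for ATS follows from one comparison with the optimal arm and Markov's inequality for one product. The product holds regret and uncertainty together, so neither has to be compared separately with its conditional mean. The same proof applies to signed perturbations and to any fixed multiple of the exploration scale.

## Appendix A: Proof of Lemma 1

This is the standard method-of-mixtures argument, as given by Abbasi-Yadkori et al. (2011). Let $S_k=\sum_{i<k}\varepsilon_i\phi_i$. For each $x\in\mathbb R^d$, the noise assumption makes

$$
M_k(x)=\exp\Big(\frac{x^\top S_k}{R}-\frac12\sum_{i<k}(x^\top\phi_i)^2\Big)
$$

a nonnegative supermartingale for $(\mathcal F_{k-1})_{k\ge1}$ with $M_1(x)=1$. The same is true of its average over $x\sim\mathcal N(0,\lambda^{-1}I)$, which a Gaussian integral evaluates as

$$
\overline M_k=\det(\Lambda_k/\lambda)^{-1/2}\exp\Big(\frac{\|S_k\|_{\Lambda_k^{-1}}^2}{2R^2}\Big).
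$$

By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $1/\eta$ with probability at most $\eta$. So with probability at least $1-\eta$, for all $k$,

$$
\|S_k\|_{\Lambda_k^{-1}}^2\le R^2\big(2\ln(1/\eta)+\ln\det(\Lambda_k/\lambda)\big).
$$

Finally, $\hat\theta_k-\theta^\star=\Lambda_k^{-1}(S_k-\lambda\theta^\star)$ and $\Lambda_k\succeq\lambda I$ give $\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le\|S_k\|_{\Lambda_k^{-1}}+\sqrt\lambda B$. $\square$
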